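# A short proof of strong convergence of an inertial algorithm for generalized split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebrie and Bedane proved strong convergence of an inertial, self-adaptive Halpern algorithm for consistent split common fixed point problems in real Hilbert spaces, with finitely many demimetric mappings whose residuals are demiclosed at zero. This note gives a short self-contained proof of their theorem, under slightly weaker conditions on the parameters. The proof keeps a negative square that is usually discarded, and this confines the only compactness argument to a ball about the anchor. It needs no preliminary bound on the iterates, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences.

## 1. Introduction

The split common fixed point problem of Censor and Segal [1] asks for a fixed point of one operator whose image under a bounded linear map is a fixed point of another. Early methods required the norm of the linear map. López et al. [2] avoided this, in the case of projections, with a step size computed from the current residual.

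Write $F(T)$ for the fixed point set of a self-mapping $T$ of a real Hilbert space $H$. Following Takahashi [3], $T$ is *$\kappa$-demimetric*, where $\kappa<1$, if $F(T)\ne\emptyset$ and

$$2\langle x-p,\,x-Tx\rangle\ge(1-\kappa)\|x-Tx\|^2\qquad\text{for all }x\in H,\ p\in F(T).\tag{1}$$

Let $H_1,H_2$ be real Hilbert spaces. Given demimetric mappings $U_1,\dots,U_N$ on $H_1$ and $T_1,\dots,T_M$ on $H_2$, and bounded linear operators $A_1,\dots,A_R:H_1\to H_2$, the generalized split common fixed point problem (GSCFP) is to find

$$\bar x\in\bigcap_{i=1}^N F(U_i)\quad\text{with}\quad A_k\bar x\in\bigcap_{j=1}^M F(T_j)\quad(k=1,\dots,R).\tag{2}$$

For this problem Gebrie and Bedane [4] combined inertial extrapolation, a self-adaptive step and Halpern's anchoring [5]. Their Theorem 1 states that, under the consistency, demiclosedness and parameter assumptions recalled below, the iterates converge in norm to the solution nearest to the anchor.

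The proof in [4] first bounds the iterates. It then treats two cases, according to whether the error is eventually monotone, using lemmas of Maingé [6] and Xu [7]. Other treatments of Halpern-type methods move this oscillation analysis into a lemma on real sequences [8, 9], as in the recent finite-dimensional work [10, Lemma 3.1], or into a general theorem on sequences of operators [11].

The closest and simplest earlier technique that I know avoids the two cases. It divides the descent term by the anchoring parameter and absorbs it into the remainder of Xu's recursion. I recall this device from Wang and Xu [12] and from Yao, Liou and Postolache [13], and I use it here. That route still needs a separate proof of boundedness, a comparison of consecutive iterates along a subsequence, and the variational inequality for the metric projection.

The purpose of this note is to remove those three steps as well. When the anchoring step is expanded exactly, the remainder contains a quadratic penalty function for the problem of finding the solution nearest to the anchor. The classical convergence argument for penalty methods then applies, whether or not the iterates are known to be bounded. Each ingredient is elementary and known; the contribution is the shorter proof that results.

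Section 2 lists the facts used, and Section 3 recalls the algorithm and estimates one step. Section 4 proves the theorem, and Section 5 records an application.

## 2. Preliminary

Weak convergence is denoted by $\rightharpoonup$. For a nonempty closed convex set $C\subset H$, the point of $C$ nearest to $u$ is $P_C(u)$. Closed balls of $H$ are weakly sequentially compact, and bounded linear operators preserve weak convergence. Expanding the inner products gives

$$\|\alpha a+(1-\alpha)b\|^2=\alpha\|a\|^2+(1-\alpha)\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{3}$$

**Definition 1.** The mapping $I-T$ is *demiclosed at $0$* if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$.

The fixed point set of a demimetric mapping is closed and convex [3]. Indeed, $F(T)$ is exactly the set of $p\in H$ satisfying the inequality in (1) for every $x$, as one sees by taking $x=p$. For each $x$, that inequality defines a closed convex set of points $p$.

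## 3. Iterative method

The assumptions are those of [4]:

- **(A1)** Each $U_i$ is $\eta_i$-demimetric, with $I-U_i$ demiclosed at $0$.
- **(A2)** Each $T_j$ is $\beta_j$-demimetric, with $I-T_j$ demiclosed at $0$.
- **(A3)** Each $A_k$ is a nonzero bounded linear operator, with adjoint $A_k^*$.
- **(A4)** The solution set $\Gamma$ of (2) is nonempty.

By Section 2, $\Gamma$ is closed and convex. Put

$$\delta=\min\{1-\eta_1,\dots,1-\eta_N,1-\beta_1,\dots,1-\beta_M\}>0,\qquad L=1+\max_k\|A_k\|^2.$$

**Algorithm 1** (Gebrie and Bedane [4]). Fix $u,x_0,x_1\in H_1$ and nonnegative sequences $\{\alpha_n\},\{\theta_n\},\{\rho_n\}$. For $n\ge1$, perform the following steps.

**STEP 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$.

**STEP 2.** Choose $i_n$ maximizing $\|(I-U_i)z_n\|$ and $(j_n,k_n)$ maximizing $\|(I-T_j)A_kz_n\|$. Put

$$t_n=(I-U_{i_n})z_n,\qquad y_n=(I-T_{j_n})A_{k_n}z_n,$$

$$g_n=A_{k_n}^*y_n+t_n,\qquad r_n=\|y_n\|^2+\|t_n\|^2.$$

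**STEP 3.** Put

$$s_n=z_n-\rho_n\frac{r_n}{\|g_n\|^2}\,g_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)s_n,$$

with $s_n=z_n$ if $g_n=0$.

**Remark 1.** In [4] one may either stop or continue when $g_n=0$. The version above continues, so it covers every infinite run. In the copy of [4] available to me, the step size is displayed inconsistently and the limit in condition (C2) is incomplete. Both are stated here in the form required by the estimates in that paper's proof.

The next lemma is the usual computation for this step size (compare [2, 4]). Set $w_n=r_n/\|g_n\|$ if $g_n\ne0$, and $w_n=0$ otherwise.

**Lemma 1.** *Under (A1)–(A4), for all $n\ge1$ and $p\in\Gamma$,*

$$\|s_n-z_n\|=\rho_nw_n,\qquad r_n\le Lw_n^2,\tag{4}$$

$$\|s_n-p\|^2\le\|z_n-p\|^2-\rho_n(\delta-\rho_n)w_n^2.\tag{5}$$

**Proof.** By (1),

$$2\langle g_n,z_n-p\rangle=2\langle y_n,A_{k_n}z_n-A_{k_n}p\rangle+2\langle t_n,z_n-p\rangle\ge\delta r_n.$$

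If $g_n=0$, this forces $r_n=0$, and all the assertions are trivial. Let $g_n\ne0$. The equality in (4) follows from the definition of $s_n$. The Cauchy–Schwarz inequality gives $\|g_n\|^2\le Lr_n$, so $w_n^2=r_n^2/\|g_n\|^2\ge r_n/L$. Finally,

$$\|s_n-p\|^2=\|z_n-p\|^2-\frac{2\rho_nr_n}{\|g_n\|^2}\langle g_n,z_n-p\rangle+\rho_n^2w_n^2\le\|z_n-p\|^2-\delta\rho_nw_n^2+\rho_n^2w_n^2.\qquad\square$$

## 4. Convergence analysis

**Theorem 1.** *Assume (A1)–(A4) and the following conditions:*

- **(C1)** $0<\alpha_n<1$, $\ \alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- **(C2)** $\theta_n\ge0$ *and* $e_n:=\dfrac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;
- **(C3)** $0<\rho_n<\delta$ *and* $\lambda_n:=\dfrac{\rho_n(\delta-\rho_n)}{\alpha_n}\to\infty$.

*Then the iterates $x_n$ of Algorithm 1 converge in norm to $P_\Gamma(u)$.*

This contains [4, Theorem 1]. That theorem also assumes $\theta_n\le\theta<1$, and it requires $\liminf_n\rho_n(\delta-\rho_n)>0$, which implies $\lambda_n\to\infty$ because $\alpha_n\to0$.

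**Proof.** Let $p=P_\Gamma(u)$ and $d=\|u-p\|$, and define

$$E_n=\|u-s_n\|^2+\lambda_nw_n^2.$$

We first show that

$$\liminf_{n\to\infty}E_n\ge d^2.\tag{6}$$

Otherwise $E_n\le c<d^2$ along a subsequence. Its points $s_n$ lie in the closed ball of radius $\sqrt c$ about $u$, so along a further subsequence $s_n\rightharpoonup q$ with $\|u-q\|<d$. Along it we also have $w_n^2\le c/\lambda_n\to0$, so (4) gives $z_n\rightharpoonup q$ and $r_n\to0$. Hence $A_kz_n\rightharpoonup A_kq$ and, by the maximal choices in STEP 2,

$$(I-U_i)z_n\to0,\qquad(I-T_j)A_kz_n\to0\qquad\text{for all }i,j,k.$$

Demiclosedness gives $q\in\Gamma$. But $q$ is nearer to $u$ than $p$ is, a contradiction. This proves (6).

Next, (3) and (5) give

$$\begin{aligned}\|x_{n+1}-p\|^2&=\alpha_nd^2+(1-\alpha_n)\|s_n-p\|^2-\alpha_n(1-\alpha_n)\|u-s_n\|^2\\&\le(1-\alpha_n)\|z_n-p\|^2+\alpha_n\big(d^2-(1-\alpha_n)E_n\big).\end{aligned}$$

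Write $a_n=\|x_n-p\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\|z_n-p\|^2\le\big(\sqrt{a_n}+\alpha_ne_n\big)^2\le\Big(1+\frac{\alpha_n}2\Big)\big(a_n+2\alpha_ne_n^2\big).$$

Since $(1-\alpha_n)(1+\alpha_n/2)\le1-\alpha_n/2\le1$, it follows that

$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n+\alpha_n\big[\,2e_n^2+d^2-(1-\alpha_n)E_n\,\big].\tag{7}$$

Fix $\varepsilon>0$. By (6), (C1) and (C2), there is an $m$ such that the bracket in (7) is at most $\varepsilon/2$ for all $n\ge m$. For these $n$ we have $a_{n+1}-\varepsilon\le(1-\alpha_n/2)(a_n-\varepsilon)$, and therefore

$$a_{n+1}\le\varepsilon+a_m\prod_{l=m}^n\Big(1-\frac{\alpha_l}2\Big).$$

The product tends to $0$ because $\sum_n\alpha_n=\infty$. As $\varepsilon$ was arbitrary, $a_n\to0$. $\square$

**Remark 2.** The usual estimate of the anchoring step has the linear remainder $2\langle u-p,x_{n+1}-p\rangle$. For $u\ne p$ this is positive on a half-space, so the iterates must be bounded before a weak limit can be extracted. That limit must then be transferred between $z_n$ and $x_{n+1}$ and tested in the variational inequality for $P_\Gamma$.

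Up to the factor $1-\alpha_n$ on its second term, the corresponding remainder in (7) is

$$d^2-\|u-s_n\|^2=2\langle u-p,s_n-p\rangle-\|s_n-p\|^2.$$

This is positive only when $s_n$ lies in the open ball of radius $d$ about $u$. That ball is bounded, and it misses $\Gamma$ by the definition of $d$. Keeping the negative square thus removes all three steps.

**Remark 3.** In (C3), no fixed finite lower bound on $\liminf_n\lambda_n$ can replace $\lambda_n\to\infty$. Take $H_1=H_2=\mathbb R$, $N=M=R=1$, $U_1=0$, $T_1=A_1=I$ and $\eta_1=\beta_1=-1$. Then $\Gamma=\{0\}$ and $\delta=2$. For any $c>0$, let

$$u=1,\qquad\theta_n=0,\qquad\alpha_n=\frac1{n+c+1},\qquad\rho_n=\frac c{n+c}.$$

Then $\lambda_n\to2c$, and the iteration is $x_{n+1}=(1+nx_n)/(n+c+1)$. It has the constant solution $x_n=1/(1+c)\notin\Gamma$.

## 5. Applications

The application to monotone inclusions in [4] carries over with the conditions above. Let $B_1,\dots,B_N$ and $D_1,\dots,D_M$ be maximal monotone operators on $H_1$ and $H_2$, respectively, and put

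$$\Omega=\{x\in H_1:\ 0\in B_ix\text{ and }0\in D_j(A_kx)\text{ for all }i,j,k\}.$$

**Corollary 1.** *Assume (A3) and $\Omega\ne\emptyset$, and fix $\gamma>0$. Run Algorithm 1 with $U_i=(I+\gamma B_i)^{-1}$ and $T_j=(I+\gamma D_j)^{-1}$. If (C1)–(C3) hold with $\delta=2$, then $x_n\to P_\Omega(u)$ in norm.*

**Proof.** The following facts about a resolvent $J$ of a maximal monotone operator are standard [14]. It is single-valued and everywhere defined, its fixed points are the zeros of the operator, and $I-J$ is firmly nonexpansive and demiclosed at $0$. Firm nonexpansiveness gives $\langle x-p,x-Jx\rangle\ge\|x-Jx\|^2$ for $p\in F(J)$, which is (1) with $\kappa=-1$. Theorem 1 now applies with $\Gamma=\Omega$. $\square$

Taking subdifferentials of proper lower semicontinuous convex functions gives the split minimization problem. Taking normal cones of nonempty closed convex sets gives the multiple-set split feasibility problem.

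## 6. Conclusions

The convergence theorem of Gebrie and Bedane follows from the standard one-step estimate, the penalty bound (6) and the single recursion (7). Boundedness of the iterates is a consequence of this argument and is never used in it. The proof also shows that the bound $\theta_n\le\theta<1$ is unnecessary once (C2) holds, and that $\rho_n$ may approach $0$ or $\delta$ provided $\rho_n(\delta-\rho_n)/\alpha_n\to\infty$.

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[2] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[3] W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal. 24 (2017) 1015–1028.

[4] A.G. Gebrie, D.S. Bedane, A simple computational algorithm with inertial extrapolation for generalized split common fixed point problems, Heliyon 7 (2021) e08373.

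[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[6] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[7] H.-K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002) 240–256.

[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[9] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013) 942315.

[10] P. Barros, R. Behling, V. Guigues, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[11] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628 (2012).

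[12] F. Wang, H.-K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theory Methods Appl. 11 (2018) 770–781.

[13] Y. Yao, Y.-C. Liou, M. Postolache, Self-adaptive algorithms for the split problem of the demicontractive operators, Optimization 67 (2018) 1309–1319.

[14] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.
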